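\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\newcommand{\one}{\mathds 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\O}{\mathcal O}
\newcommand{\F}{\mathcal F}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\begin{frontmatter}
\title{How much foresight is needed to control the heat equation with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The heat equation with linear multiplicative noise and one interior control is null controllable path by path, but the pathwise controller uses the future of the noise. We study how much of this future is needed. Suppose that, for each $N$, the controller sees the Brownian motions a time $h_N$ ahead with an error of size $10^{-N}$, where $h_N$ is nonincreasing. On a smooth bounded domain, with noise coefficients summable in $C^2$, the equation is approximately null controllable with high probability if $\sum\sqrt{h_N/N}=\infty$. It is exactly null controllable if $h_N\ge\kappa/(N\log^2N)$ with $\kappa$ large. If the control set is not dense and the noise coefficients are all the Dirichlet eigenfunctions, with power-law intensities, then the first condition is also necessary and the second is sharp up to the value of $\kappa$. For stationary Gaussian noise with these coefficients and spectral density $\exp(-|\tau|^\alpha)$, exact null controllability without any look-ahead holds if and only if $\alpha\ge1/2$. Likewise, causal null controllers exist for all deterministic potentials of Gevrey order $s$ in time if and only if $s\le2$.
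\end{abstract}

\begin{keyword}
stochastic heat equation\sep null controllability\sep nonanticipative controller\sep prediction
\MSC[2020] 60H15\sep 93B05\sep 35K05\sep 60G25
\end{keyword}
\end{frontmatter}

\section{Introduction}
Consider the controlled stochastic heat equation
\begin{equation}\label{e1.1}
\begin{array}{l}
dX-\Delta X\,dt=\sum_{j\ge1}a_jX\,d\beta_j+\one_{\O_0}u\,dt\quad\mbox{in }(0,T)\times\O,\\[1mm]
X=0\ \mbox{ on }(0,T)\times\partial\O,\qquad X(0)=x\in L^2(\O),
\end{array}
\end{equation}
under the following hypotheses.
\begin{enumerate}[(i)]
\item $\O\subset\R^n$ is a bounded connected open set with smooth boundary, and $\O_0\subset\O$ is open and nonempty.
\item The $\beta_j$ are independent Brownian motions, and the real functions $a_j$ satisfy $\sum_j\|a_j\|_{C^2(\overline\O)}<\infty$.
\item Numbers $h_1\ge h_2\ge\dots\ge0$ are given. The information $\F_t$ available at time $t$ is the completed $\sigma$-algebra generated by
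\begin{equation}\label{e1.2}
\beta_j(s),\ \ s\le t,\qquad\mbox{and}\qquad \beta_j(s)+10^{-N}\beta_j^N(s),\ \ s\le t+h_N,\qquad j,N\ge1,
\end{equation}
where the $\beta_j^N$ are further independent Brownian motions.
\end{enumerate}
Thus $h_N$ is the time for which about $N$ digits of the noise are known in advance. If $h_N\to0$, no future value is known exactly. If $h_N\equiv0$, we have the usual adapted setting.

A \emph{controller} is a random element $u$ of $L^2((0,T)\times\O_0)$ such that $\one_{(0,t)}u$ is $\F_t$-measurable for every $t$. No moment condition is imposed unless stated. The solution $X^u$ is defined by rescaling. We set $W=\sum_j(a_j\beta_j-\frac t2a_j^2)$ and $X^u=e^Wy$, where
\begin{equation}\label{e1.3}
\partial_ty=e^{-W}\Delta(e^Wy)+\one_{\O_0}e^{-W}u,\qquad y|_{\partial\O}=0,\qquad y(0)=x.
\end{equation}
For controllers adapted to the $\beta_j$ this is the It\^o solution (see \cite{BR}).

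\paragraph{Problem 1} Find the sequences $(h_N)$ for which every $x$ can be steered to the origin in time $T$, either exactly or approximately with high probability.

\medskip
The question is suggested by the work \cite{BT} of Barbu and Tubaro. They apply such a rescaling in finite dimension, steer the resulting random equation to the target, and point out that the controller so obtained is in general not adapted. They also consider \eqref{e1.1} with finitely many Dirichlet eigenfunctions as coefficients, and leave its exact null controllability open. Equation \eqref{e1.3} is null controllable for each path by \cite{FI}, so the only difficulty is the information which the controller needs.

Earlier results concern the case $h_N\equiv0$, whose study goes back to \cite{BRT,ST}. Null controllability holds with a second control in the diffusion term \cite{TZ}; see \cite{LW2} for a derivation from pathwise controllability. With one control, it holds for noise coefficients independent of the space variable \cite{L} and for analytic coefficients on the torus \cite{LW,HP}. Huang and Liu \cite{HL} found a smooth coefficient and an initial state which no control of finite expected energy steers to zero almost surely.

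Here we locate the threshold between the pathwise and the adapted situations. The positive results hold on any smooth bounded domain and need no analyticity. The negative ones, proved for a noise with infinitely many modes, allow all controllers and exclude success even with small probability. The same method applies to noise which is coloured in time, where the controller makes its own forecast from the past. It gives exact null controllability with one nonanticipative control for a class of noises which are not perfectly predictable and are only bounded in space.

\section{The main result}
Let $(e_j)$ be an orthonormal basis of $L^2(\O)$ with $-\Delta e_j=\lambda_je_j$ and $e_j|_{\partial\O}=0$. For the negative statements we also assume the following.
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item $a_j=\lambda_j^{-m}e_j$ for all $j\ge1$, where $m\ge n+1$ is an integer. The datum $x$ is continuous in $\O\setminus\overline{\O_0}$, and $x(\xi_*)\ne0$ at some point $\xi_*$ of this set. We put $d_*={\rm dist}(\xi_*,\O_0\cup\partial\O)$.
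\end{enumerate}
These coefficients satisfy (ii), by Weyl's law and the Sobolev embedding.

\begin{Theorem}\label{t2.1}
Assume {\rm(i)--(iii)}, and let $T>0$ and $x\in L^2(\O)$.
\begin{enumerate}[\rm(a)]
\item If
\begin{equation}\label{e2.1}
\sum_{N\ge1}\sqrt{h_N/N}=\infty,
\end{equation}
then for each $\eps>0$ there is a controller $u\in L^\infty(\Omega;L^2((0,T)\times\O_0))$ such that
\begin{equation}\label{e2.2}
\P(|X^u(T)|_2\le\eps)\ge1-\eps.
\end{equation}
\item There is $\kappa_0=\kappa_0(\O,\O_0)$ with the following property. If $h_N\ge\kappa_0/(N\log^2N)$ for large $N$, then there is a controller $u$, linear in $x$, such that
\begin{equation}\label{e2.3}
X^u(T)=0\ \ \P\mbox{-a.s.},\qquad \E\int_0^T|u|_2^2\,dt\le C|x|_2^2.
\end{equation}
\item If {\rm(iv)} holds and the series in \eqref{e2.1} converges, then
\begin{equation}\label{e2.4}
\lim_{\eps\to0}\ \sup_u\ \P(|X^u(T)|_2\le\eps)=0,
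\end{equation}
where the supremum is taken over all controllers.
\item There is $\kappa_1=\kappa_1(n)>0$ with the following property. If {\rm(iv)} holds and $h_N\le\kappa_1d_*^2/(N\log^2N)$ for large $N$, then
\begin{equation}\label{e2.5}
\P(X^u(T)=0)=0\quad\mbox{for every controller }u.
\end{equation}
\end{enumerate}
\end{Theorem}

For the noise in (iv) and a control set which is not dense, \eqref{e2.1} is therefore necessary and sufficient for approximate null controllability. For $h_N=\kappa/(N\log^2(N+1))$ the equation is always approximately null controllable, and it is exactly null controllable for large $\kappa$ but not for small $\kappa$.

\begin{Remark}\rm
Parts (a) and (b) cover the equation of \cite{BT}, in which $a_j=e_j$ for $j\le d$ and $a_j=0$ for $j>d$. No necessity statement is claimed for finitely many modes.
\end{Remark}

Let us describe the proof. A null control on an interval of length $h$ costs $e^{C/h}$, so computing it from a single forecast requires $h_N\ge C/N$. We move the state towards $\O_0$ through thin layers instead, and take a new forecast for each layer. An $N$-digit forecast allows us to cross a layer of width about $\sqrt{Nh_N}$, and the next layer requires a fixed multiple of $N$ digits. Condition \eqref{e2.1} says that these widths have an infinite sum. If the sum is finite, the same layers define a weight which blows up before it reaches $\O_0$. We show that the weighted solution is then very unlikely to attain its maximum before time $T$, since an unforeseen fluctuation of the noise would produce a larger value shortly afterwards.

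We use the classical Carleman computation of \cite{FI} and a time iteration in the manner of \cite{LR}. The fact that a distant control cannot react in time to a short fluctuation of the noise also underlies the duality argument of \cite{HL}.

We write $|\cdot|_2$ for the norm of $L^2(\O)$ and $\widehat\phi(\tau)=\int e^{-i\tau t}\phi(t)\,dt$. The heat kernel is $G(t,\xi)=(4\pi t)^{-n/2}e^{-|\xi|^2/4t}$. The norm of $L^p(0,T;L^2(\O))$ is denoted by $\|\cdot\|_p$ for $p=1,2$.

\section{Proof of Theorem \ref{t2.1}}
We work with the more general equation
\begin{equation}\label{e3.1}
\partial_tX-\Delta X=(\partial_tW+V)X+\one_{\O_0}u,\qquad X|_{\partial\O}=0,\qquad X(0)=x.
\end{equation}
Here $W$ and $V$ are adapted to some filtration $(\F_t)$, $W$ has continuous paths in $C^2(\overline\O)$, and $V$ has bounded paths. The meaning of \eqref{e3.1} is that, for any reference time $s$ and $\widetilde W=W-W(s)$, the function $y=e^{-\widetilde W}X$ solves
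\begin{equation}\label{e3.2}
\partial_ty=\Delta y+2\nabla\widetilde W\cdot\nabla y+(\Delta\widetilde W+|\nabla\widetilde W|^2+V)y+\one_{\O_0}e^{-\widetilde W}u.
\end{equation}
Let $U(t',t)$ be the evolution operator of \eqref{e3.1} with $u=0$. The energy identity for \eqref{e3.2} gives
\begin{equation}\label{e3.3}
\|U(t',t)\|\le\exp\big(2\sup|\widetilde W|+(t'-t)\sup(|\nabla\widetilde W|^2+|V|)\big),
\end{equation}
with suprema over $[t,t']\times\O$.

The first hypothesis says that the noise can be forecast.

\medskip\noindent
(F) \emph{The sequence $(h_N)$ is nonincreasing. For each $N$ there are pairs $(W_s^N,V_s^N)$, defined for $t\in[s,s+h_N]\cap[0,T]$ and progressively measurable in $(s,\omega)$. For some a.s.\ finite random variable $\zeta\ge1$, and all $N$, $s$ and such $t$,}
\[
\|W\|_{C^{2/5}([0,T];C^2)}+\|V\|_{L^\infty}\le\zeta,\qquad
\|W(t)-W_s^N(t)\|_{C^2}+\|V(t)-V_s^N(t)\|_{L^\infty}\le\zeta e^{-N}.
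\]

\begin{Proposition}\label{p3.1}
Assume {\rm(i)} and {\rm(F)}. If \eqref{e2.1} holds, then so does the conclusion of Theorem {\rm\ref{t2.1}(a)}. If $h_N\ge\kappa_0(\O,\O_0)/(N\log^2N)$ for large $N$, then there is a controller, linear in $x$, which has finite energy and gives $X^u(T)=0$ at every sample point where $\zeta<\infty$. If moreover $\E e^{c\zeta^2}<\infty$ for some $c>0$, it can be chosen to satisfy \eqref{e2.3}.
\end{Proposition}

We call $w:(0,\infty)\to(0,\infty)$ a \emph{gauge} if $\tau^{-1/4}w(\tau)$ is nondecreasing and $\tau^{-3/4}w(\tau)$ is nonincreasing. An example is
\[
w_\kappa(\tau)=\kappa\sqrt\tau/\max(4,\log\tau),\qquad\kappa>0.
\]
A \emph{pulse} is a real function $g(t,\xi)=\phi(t)\gamma(\xi)$, with $\phi\in C_c^\infty(\R)$ and $\gamma\in C_c^\infty(\O)$, which is not identically zero for $t>0$. We set
\[
\|g\|_w^2=|\Delta^m\gamma|_2^2\int_\R|\widehat\phi(\tau)|^2e^{w(|\tau|)}\,d\tau.
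\]
The second hypothesis says that the noise contains pulses which cannot be foreseen.

\medskip\noindent
(H) \emph{Let $\mu$ be large, $L=w(\mu^2)$, $\vartheta=L/\mu^2$ and $\bar t\ge0$. For each pulse $g$ supported in $|t-\bar t|\le\vartheta$ there is a Gaussian variable $Z$, with standard deviation at least $e^{-3L}/\|g\|_w$, which is independent of the $\sigma$-algebra generated by $\F_{\bar t-4\vartheta}$ and the process $W-Z\int_0^\cdot g\,dt$. Here $\F_t$ is taken to be trivial for $t<0$.}

\begin{Proposition}\label{p3.2}
Assume {\rm(i)}, $V=0$, and {\rm(H)} for a gauge $w$. Let $x$ and $d_*$ be as in {\rm(iv)}. If $\int_1^\infty w(\tau)\tau^{-3/2}d\tau<\infty$, then \eqref{e2.4} holds. There is $c_n>0$, depending only on $n$, such that \eqref{e2.5} holds if $w(\tau)\le c_nd_*\sqrt\tau/\log\tau$ for large $\tau$.
\end{Proposition}

We first deduce Theorem \ref{t2.1}, and then prove the two propositions.

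\medskip
For \eqref{e1.1}, hypothesis (F) holds with $V=V_s^N=0$ and $W_s^N=W+10^{-N}\sum_ja_j\beta_j^N$. We take
\[
\zeta=1+\|W\|_{C^{2/5}([0,T];C^2)}+\sum_{N,j}(e/10)^N\|a_j\|_{C^2}\sup_{[0,T]}|\beta_j^N|.
\]
This variable has finite mean, so $\E e^{c\zeta^2}<\infty$ for some $c>0$ by Fernique's theorem \cite{Bo}. This proves (a) and (b).

Assume now (iv). We claim that (H) holds for every gauge such that, for large $\tau$,
\begin{equation}\label{e3.4}
h_N\le2w(\tau)/\tau\quad\mbox{whenever }N>w(\tau).
\end{equation}
Given a pulse, let $k_j(t)=\lambda_j^m\langle\gamma,e_j\rangle\int_0^t\phi\,ds$, so that $\sum_ja_jk_j=\int_0^\cdot g\,dt$. Consider the Cameron--Martin shift $\mathbf k$ of $\mathbf B=(\beta_j,\beta_j^N)$ which adds $k_j$ to $\beta_j$, adds $-10^Nk_j$ to $\beta_j^N$ for $N\le L$, and leaves the other components unchanged. Its norm is at most $e^{3L}\|g\|_w$. Write $\mathbf B=\mathbf B^\perp+Z\mathbf k$, where $Z$ is Gaussian, has standard deviation $1/|\mathbf k|$, and is independent of $\mathbf B^\perp$.

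The shift does not alter the forecasts in \eqref{e1.2} with $N\le L$. By \eqref{e3.4} with $\tau=\mu^2$, the other variables generating $\F_{\bar t-4\vartheta}$ involve only times $s\le\bar t-2\vartheta$, where $\mathbf k=0$. Hence all these variables, and also $W-Z\int_0^\cdot g\,dt$, are functions of $\mathbf B^\perp$. This proves the claim.

To obtain (c), put $\tau_N=N/h_N\in(0,\infty]$. This sequence is nondecreasing and $\sum\tau_N^{-1/2}<\infty$. Therefore
\[
w(\tau)=\tau^{1/4}+\sum_N\min\{(\tau/\tau_N)^{1/4},(\tau/\tau_N)^{3/4}\}
\]
is a gauge, and $\int_1^\infty w(\tau)\tau^{-3/2}d\tau\le4+8\sum\tau_N^{-1/2}$. If $\tau_N\le\tau$, then $w(\tau)\ge N$. So $\tau_N>\tau$ for $N=\lfloor w(\tau)\rfloor+1$, and this gives \eqref{e3.4}.

To obtain (d), take $w=w_\kappa$ with $\kappa=c_nd_*$, and $\kappa_1=c_n^2/9$. For large $\tau$ we have $\log w(\tau)\ge\frac13\log\tau$. Hence $N>w(\tau)$ implies $h_N\le\kappa^2/(w(\tau)\log^2\tau)=w(\tau)/\tau$. In both cases Proposition \ref{p3.2} applies. \qed

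\subsection*{An estimate across one layer}
Fix a nonempty open set $\O_1\Subset\O_0$. By \cite[Lemma 1.1]{FI} there is a smooth function $\psi$ on $\overline\O$ with $\psi>0$ in $\O$, $\psi=0$ on $\partial\O$, and $\nabla\psi\ne0$ on $\overline\O\setminus\O_1$. We normalize it so that $|\nabla\psi|\le1$, and set $D_r=\{\xi\in\O:\psi(\xi)\ge r\}$.

\begin{Lemma}\label{l3.3}
There are $\ell_0\in(0,1)$, $C$ and $\Lambda_*$, depending only on $\O$ and $\O_0$, with the following property. Let $\Lambda\ge\Lambda_*$, $0<\ell\le\ell_0$, $r\ge0$, $\theta=\ell^2/\Lambda$ and $M=\Lambda^{9/20}$. If $q\in C([0,\theta];L^2)\cap L^2(0,\theta;H_0^1)$ satisfies $|q_t-\Delta q|\le M|\nabla q|+M^2|q|$, then
\begin{equation}\label{e3.5}
\int_{D_r}q(\theta)^2\,d\xi\le\frac{e^{C\Lambda}}\theta\int_0^\theta\!\!\int_{D_{r+\ell}\cup\O_0}q^2\,d\xi\,dt+e^{-5\Lambda}|q(0)|_2^2.
\end{equation}
\end{Lemma}

\begin{proof}
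Put $\varrho=(\psi-r)/\ell$ and
\[
\varphi=s\big(e^\varrho-16e^3(t/\theta-1/2)^2\big),\qquad s=\sigma\Lambda,
\]
where $\sigma\ge1$ is a constant to be chosen. In this proof $\|\cdot\|$ is the norm of $L^2((0,\theta)\times\O)$.

Let $z\in L^2(H^2\cap H_0^1)\cap H^1(L^2)$ vanish near $t=0$ and $t=\theta$, and be supported in $\{-7\le\varrho\le3\}\setminus\O_1$. For $v=e^\varphi z$ we have $e^\varphi(z_t-\Delta z)=P_2v-P_1v$, where
\[
P_1v=\Delta v+(|\nabla\varphi|^2+\varphi_t)v,\qquad P_2v=v_t+2\nabla\varphi\cdot\nabla v+(\Delta\varphi)v.
\]
Since $\nabla\varphi_t=0$, integration by parts gives
\begin{align*}
-2\iint P_1v\,P_2v={}&\iint4\nabla^2\varphi(\nabla v,\nabla v)+\iint\big(4\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-\Delta^2\varphi+\varphi_{tt}\big)v^2\\
&-2\int_0^\theta\!\!\int_{\partial\O}\partial_\nu\varphi\,|\partial_\nu v|^2.
\end{align*}
The boundary term is nonnegative, because $\partial_\nu\psi\le0$. We have
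\[
\nabla^2\varphi=se^\varrho(\ell^{-2}\nabla\psi\otimes\nabla\psi+\ell^{-1}\nabla^2\psi).
\]
So the first integral is at least $-Cs\ell^{-1}\|\nabla v\|^2$. The coefficient of $v^2$ is at least $s^3\ell^{-4}(c-C\ell-C\sigma^{-2})$. Multiplying $P_1v$ by $v$, we also get
\[
\|\nabla v\|^2\le\ell^2s^{-2}\|P_1v\|^2+Cs^2\ell^{-2}\|v\|^2.
\]
For small $\ell_0$ and large $\sigma$, these estimates show that $\|P_1v\|^2+s^3\ell^{-4}\|v\|^2\le C\|P_2v-P_1v\|^2$. Hence
\begin{equation}\label{e3.6}
s^3\ell^{-4}\|e^\varphi z\|^2+s\ell^{-2}\|e^\varphi\nabla z\|^2\le C\|e^\varphi(z_t-\Delta z)\|^2.
\end{equation}
We fix $\sigma$ so that in addition $\sigma(e^{-5}-e^{-6})\ge6$.

We apply \eqref{e3.6} to $z=\chi_1(t/\theta)\chi_2(\varrho)\chi_3(\xi)q$. Here $\chi_1\in C_c^\infty(\frac18,\frac78)$ equals $1$ on $[\frac14,\frac34]$, and $\chi_2\in C_c^\infty(-7,3)$ equals $1$ on $[-6,2]$. The function $\chi_3$ vanishes on $\O_1$ and equals $1$ outside a compact set $\O_2\subset\O_0$. Then
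\[
|z_t-\Delta z|\le M|\nabla z|+M^2|z|+C\one_\Sigma(\Lambda\ell^{-2}|q|+\ell^{-1}|\nabla q|),
\]
where $\Sigma$ is the support of the derivatives of the cutoff. The first two terms are absorbed in \eqref{e3.6} for large $\Lambda$.

On $\Sigma$ we have $\varphi\le se^3$, and at the points of $\Sigma$ with $\xi\notin D_{r+2\ell}\cup\O_2$ we have $\varphi\le se^{-6}$. Denote by $\mathcal J$ the double integral in \eqref{e3.5}. The Caccioppoli and energy inequalities give
\[
\ell^2\int_{\theta/8}^\theta\int_{D_{r+2\ell}\cup\O_2}|\nabla q|^2\le C\Lambda\mathcal J,\qquad
\sup_t|q(t)|_2^2+\|\nabla q\|^2\le C|q(0)|_2^2.
\]
There is an interval $I$ of length $c\theta$, centred at $\theta/2$, such that $\varphi\ge se^{-6}+5\Lambda$ on $I\times\{\varrho\ge-5\}$. It follows that
\begin{equation}\label{e3.7}
\int_I\int_{\{\varrho\ge-5\}}q^2\le e^{C\Lambda}\mathcal J+C\theta e^{-10\Lambda}|q(0)|_2^2.
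\end{equation}

Finally, let $\chi=e^{\Lambda\min(\varrho,0)}$, so that $|\nabla\chi|\le\Lambda\chi/\ell$. For large $\Lambda$, the energy identity yields $\frac d{dt}|\chi q|_2^2\le4\Lambda^2\ell^{-2}|\chi q|_2^2$. Therefore, for $t\in I$,
\[
\int_{D_r}q(\theta)^2\le e^{4\Lambda}|\chi q(t)|_2^2\le e^{4\Lambda}\int_{\{\varrho\ge-5\}}q(t)^2+Ce^{-6\Lambda}|q(0)|_2^2.
\]
Averaging over $I$ and using \eqref{e3.7}, we obtain \eqref{e3.5}.
\end{proof}

\subsection*{Proof of Proposition \ref{p3.1}}
We may replace $h_N$ by $\min(h_N,\ell_0^2/N)$. This preserves the lower bound on $h_N$ for large $N$. By Cauchy's condensation test it also preserves \eqref{e2.1}. Below, $\Lambda$ is a large integer.

\medskip\noindent
\emph{Step 1. Crossing one layer.} Let $\ell,\theta,r$ be as in Lemma \ref{l3.3}. Let $(W',V')$ be coefficients on $[s,s+\theta]$ with
\begin{equation}\label{e3.8}
\|W'(t)-W'(s)\|_{C^2}\le\Lambda^{2/5},\qquad|V'|\le\Lambda^{4/5},
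\end{equation}
and let $U'$ be their evolution operator. Define
\[
\mathcal Tg=\int_s^{s+\theta}U'(s+\theta,t)\one_{D_{r+\ell}\cup\O_0}g(t)\,dt.
\]
For $v\in L^2(\O)$, the function $e^{W'(t)-W'(s)}U'(s+\theta,t)^*v$ solves the adjoint of \eqref{e3.2}. After time reversal it satisfies the assumptions of Lemma \ref{l3.3}. The exponential factors are bounded by $e^{\Lambda^{2/5}}$. Hence, for an integer $C_0=C_0(\O,\O_0)$,
\begin{equation}\label{e3.9}
|\one_{D_r}U'(s+\theta,s)^*v|_2^2\le\theta^{-1}e^{2C_0\Lambda}\big(\|\mathcal T^*v\|_2^2+\alpha|v|_2^2\big),\qquad\alpha=\theta e^{-(2C_0+4)\Lambda}.
\end{equation}
Let $f\in L^2(\O)$ be supported in $D_r$. Put
\[
v=(\mathcal T\mathcal T^*+\alpha)^{-1}U'(s+\theta,s)f,\qquad g=\mathcal T^*v.
\]
Then $U'(s+\theta,s)f-\mathcal Tg=\alpha v$ and $\|g\|_2^2+\alpha|v|_2^2=\langle f,U'(s+\theta,s)^*v\rangle$. So \eqref{e3.9} gives
\begin{equation}\label{e3.10}
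\|g\|_1\le\theta^{1/2}\|g\|_2\le e^{C_0\Lambda}|f|_2,\qquad|U'(s+\theta,s)f-\mathcal Tg|_2\le e^{-2\Lambda}|f|_2.
\end{equation}

Set $A=2C_0+3$. We now take $\theta=h_{A\Lambda}$, $\ell=\sqrt{\Lambda\theta}$ and $(W',V')=(W_s^{A\Lambda},V_s^{A\Lambda})$. Define $\mathcal G_sf=g$, extended by zero in time, if this forecast satisfies \eqref{e3.8}. Otherwise put $\mathcal G_sf=0$. The linear operator $\mathcal G_s$ is a Borel function of the forecast, so it is known at time $s$. The bounds on $g$ in \eqref{e3.10} hold at every sample point.

Suppose that $3\zeta\le\Lambda^{4/5}$. By (F), both the true and the forecast coefficients satisfy \eqref{e3.8}. The energy estimate for the difference of the two equations \eqref{e3.2} gives $\|U-U'\|\le\exp(C\Lambda^{2/5}-A\Lambda)$ on $[s,s+\theta]$. Together with \eqref{e3.10}, this yields
\begin{equation}\label{e3.11}
\Big|U(s+\theta,s)f-\int_s^{s+\theta}U(s+\theta,t)(\mathcal G_sf)(t)\,dt\Big|_2\le e^{-\Lambda}|f|_2.
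\end{equation}

\medskip\noindent
\emph{Step 2. Crossing all layers.} Put
\[
\Lambda_k=A^k\Lambda,\qquad\theta_k=h_{\Lambda_{k+1}},\qquad\ell_k=\sqrt{\Lambda_k\theta_k},\qquad r_k=\sum_{i<k}\ell_i.
\]
Let $\mathcal G_s^k$ be the operator of Step 1 for these parameters. We have $\sum\theta_k\le1/\Lambda$. By \eqref{e2.1} and condensation, $\sum\ell_k=\infty$. Let $J$ be the first index with $r_J>\max\psi$, so that $D_{r_0}=\O$ and $D_{r_J}=\emptyset$.

Consider an interval $[s_0,s_1]\subset[0,T]$ of length $1/\Lambda$, and let $f=X(s_0)$. Define
\[
g_1=\mathcal G_{s_0}^0f,\qquad g_{k+1}=\int\mathcal G_s^k\big(\one_{\O\setminus\O_0}g_k(s)\big)\,ds,\qquad u=-\one_{\O_0}\sum_{k=1}^Jg_k.
\]
The function $g_k$ is supported in $[s_0,s_0+\sum_{i<k}\theta_i]\times(D_{r_k}\cup\O_0)$. In particular, $g_J$ is supported in $\O_0$. By induction, $\one_{(0,t)}g_k$ is $\F_t$-measurable, so $u$ is a controller. We call it a \emph{block} with parameter $\Lambda$.

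Since $C_0\sum_{i<k}\Lambda_i\le\Lambda_k/2$, it follows from \eqref{e3.10} that
\begin{equation}\label{e3.12}
\|g_k\|_1\le e^{\Lambda_k/2}|f|_2,\qquad\|u\|_2\le\sum_{k=1}^J\theta_{k-1}^{-1/2}e^{\Lambda_k/2}|f|_2.
\end{equation}

Suppose that $3\zeta\le\Lambda^{4/5}$. By \eqref{e3.11}, \eqref{e3.12} and \eqref{e3.3}, for $1\le k<J$,
\[
\Big|\int U(s_1,t)\big(\one_{\O\setminus\O_0}g_k(t)-g_{k+1}(t)\big)\,dt\Big|_2\le e^{C\Lambda^{2/5}}e^{-\Lambda_k/2}|f|_2.
\]
The same bound with $k=0$ holds for $U(s_1,s_0)f-\int U(s_1,t)g_1(t)\,dt$. The sum of these $J$ differences is $X^u(s_1)$. Hence
\begin{equation}\label{e3.13}
|X^u(s_1)|_2\le e^{-\Lambda/3}|X^u(s_0)|_2\qquad\mbox{if }3\zeta\le\Lambda^{4/5}.
\end{equation}
Use one block on $[0,1/\Lambda]$, and no control afterwards. Then $X^u(T)\to0$ a.s.\ as $\Lambda\to\infty$. This proves the first assertion.

\medskip\noindent
\emph{Step 3. Exact controllability.} Suppose that $h_N\ge\kappa_0/(N\log^2N)$ for large $N$. There are $\lfloor\log\Lambda/(8\log A)\rfloor$ indices $k\ge0$ with $\Lambda_{k+1}\le\Lambda^{9/8}$. For each of them, $\ell_k\ge\frac89\sqrt{\kappa_0/A}/\log\Lambda$. We choose $\kappa_0=A(10\log A\,\max\psi)^2$. Then $\Lambda_J\le\Lambda^{9/8}$ for large $\Lambda$, and \eqref{e3.12} gives
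\begin{equation}\label{e3.14}
\|u\|_2\le\exp(\Lambda^{9/8})|X(s_0)|_2.
\end{equation}

Use consecutive blocks with $\Lambda=i^4$, $i\ge i_0$, where $i_0$ is large and $\sum_{i\ge i_0}i^{-4}\le T$. Use no control afterwards. Let $i_*$ be the first $i\ge i_0$ with $3\zeta\le i^{16/5}$, so that $i_*\le i_0+C\zeta^{5/16}$.

By \eqref{e3.3} and \eqref{e3.14}, a block with $i<i_*$ multiplies the norm of the state by at most
\[
2\exp(i^{9/2}+C\zeta+C\zeta^2i^{-36/5}).
\]
By \eqref{e3.13}, a block with $i\ge i_*$ multiplies it by at most $e^{-i^4/3}$. Moreover,
\[
\sum_{i\ge i_*}\exp\Big(i^{9/2}-\frac13\sum_{i_*\le j<i}j^4\Big)\le Ce^{i_*^5/15}.
\]
Thus the states at the ends of the blocks tend to zero, and
\[
\|u\|_2\le C\exp\big(Ci_*^{11/2}+Ci_*\zeta+Ci_0^{-6}\zeta^2\big)|x|_2,
\]
with $C$ independent of $i_0$. So $X^u$ is continuous in $L^2(\O)$ and $X^u(T)=0$. The first two terms in the exponent are $O(\zeta^{55/32})$, and $55/32<2$. If $\E e^{c\zeta^2}<\infty$, we obtain \eqref{e2.3} by taking $i_0$ large. \qed

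\subsection*{Proof of Proposition \ref{p3.2}}
Assume that $\xi_*=0$, put $R=d_*/3$, and write $B_r=B(0,r)$. Let $u$ be any controller, extended by zero to $[0,T+1]$, and let $X=X^u$. In $B_{3R}$ the datum $x$ is continuous and no control acts. Hence $X$ is continuous on $Q=[0,T+1]\times\overline{B_{2R}}$, and $S=\max_Q|X|$ is a.s.\ finite.

Fix $\eps>0$ and a compact set $\mathcal K\subset C([0,T+1];C^2(\overline\O))$ with $\P(W\in\mathcal K)\ge1-\eps$. We shall find $K=K(n)$ with the following property. If $\mu_0$ is large, $\mu_1\ge2\mu_0$, and
\begin{equation}\label{e3.15}
K^4\int_{\mu_0}^{\mu_1}w(\sigma^2)\sigma^{-2}\,d\sigma\le R/2,
\end{equation}
then, outside an event of probability at most $\eps+o(1)$,
\begin{equation}\label{e3.16}
|x(0)|\le e^{\mu_0^2(T+1)}\max\big\{C_{\mathcal K}|X(T)|_2,\ e^{-\mu_1R/2}S\big\}.
\end{equation}
Throughout, $o(1)$ refers to $\mu_0\to\infty$. It is uniform in $u$, in $\mu_1$, in $W\in\mathcal K$, and in the tests introduced below.

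Let us see that this suffices. If $\int_1^\infty w(\tau)\tau^{-3/2}d\tau<\infty$, then for a fixed large $\mu_0$ condition \eqref{e3.15} holds for all $\mu_1$. Letting $\mu_1\to\infty$ for each $u$, we get
\[
\P\big(C_{\mathcal K}|X^u(T)|_2<e^{-\mu_0^2(T+1)}|x(0)|\big)\le2\eps,
\]
and \eqref{e2.4} follows. In the second case we take $c_n=1/(4K^4)$, so that \eqref{e3.15} holds with $\mu_1=\mu_0^3$. Letting $\mu_0\to\infty$ in \eqref{e3.16}, we get $\P(X^u(T)=0)\le\eps$. This proves \eqref{e2.5}.

\medskip\noindent
\emph{Step 1. Short time estimates.} Multiply $W$ by a fixed function in $C_c^\infty(\O)$ which equals $1$ on $B_{2R}$. Let $p(t,\xi;s,\xi')$ be the fundamental solution in $\R^n$ of the resulting uncontrolled equation.

Let $W\in\mathcal K$. On a time interval of length $o(1)$ we have $\|\widetilde W\|_{C^2}=o(1)$. So, up to a factor $1+o(1)$, solutions satisfy an equation $y_t=\Delta y+b\cdot\nabla y+cy$ with $|b|+|c|=o(1)$. By the Girsanov and Feynman--Kac formulas, the ratio of its fundamental solution to $G$ is the mean of
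\[
\exp\Big(\frac12\int b\cdot dB-\frac14\int|b|^2dt+\int c\,dt\Big)
\]
over a Brownian bridge $B$. A bridge is a Brownian motion plus a drift. The total variation of the drift is at most $|\xi-\xi'|+\sqrt{t-s}\,\Xi$, where $\Xi$ has a fixed law with Gaussian tails. Consequently,
\begin{equation}\label{e3.17}
p(t,\xi;s,\xi')=(1+o(1))\,G(t-s,\xi-\xi'),\qquad\xi,\xi'\in B_{2R},\quad0<t-s=o(1).
\end{equation}
This remains true if a potential bounded by $1$ is added to the equation.

Fix $c_0=c_0(n)\in(0,1/10)$ so small that $|v(\xi)|\le e^{1+4|\xi|}$ on $\R^n$ implies
\begin{equation}\label{e3.18}
|G(t)*v(\xi)-G(1)*v(0)|\le1/8\qquad\mbox{for }|t-1|\le2c_0,\ |\xi|\le c_0.
\end{equation}

\medskip\noindent
\emph{Step 2. A family of pulses.} A \emph{test} is a triple $(\mu,\bar t,\bar\xi)$ such that
\[
\mu\in\{\mu_0,2\mu_0,4\mu_0,\dots\},\quad\mu\le\mu_1,\qquad\bar t\in\mu^{-3}\mathbb Z\cap[0,T+\tfrac34],\qquad\bar\xi\in\mu^{-2}\mathbb Z^n\cap B_{3R/2}.
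\]
With $K\ge128$, we associate with it
\[
L=w(\mu^2),\qquad\vartheta=L/\mu^2,\qquad h=K^2\vartheta,\qquad\ell=KL/\mu,\qquad D=K^3L/\mu,
\]
\[
t_-=(\bar t-h)_+,\qquad t_1=\bar t+h,\qquad\xi_1=(1-\ell/|\bar\xi|)_+\,\bar\xi,
\]
where $\xi_1=0$ if $\bar\xi=0$. Since $w$ is a gauge, $L\ge w(1)\mu^{1/2}$ and $h=o(1)$. Note that $\ell^2/h=L$.

For $\sigma\le4\mu$ we have $w(\sigma^2)\sigma^{-2}\ge L/(16\mu^2)$. Hence
\begin{equation}\label{e3.19}
K^4\int_a^{2a}w(\sigma^2)\sigma^{-2}\,d\sigma\ge4D\qquad\mbox{for }a\in\{\mu/2,\mu,2\mu\}.
\end{equation}
One of the intervals $[\mu/2,\mu]$ and $[\mu,2\mu]$ lies in $[\mu_0,\mu_1]$. So \eqref{e3.15} gives $D\le R/8$.

Let
\[
k(t)=\frac{\sin^2(A_1\mu^2t)}{\pi A_1\mu^2t^2}.
\]
This is an even probability density. We choose $A_1=A_1(n)$ so that its mass outside $|t|\le c_0\mu^{-2}$ is at most $1/100$.

We use a cutoff obtained by repeated convolution, as in \cite[Ch.~1]{H}. Fix a smooth probability density $\varpi$, supported in $[-\frac18,\frac18]$, with $\|\varpi^{(j)}\|_{L^1}\le(Cj^{6/5})^j$ for $j\ge1$. Let $\chi$ be the convolution of $\one_{[-\vartheta/2,\vartheta/2]}$ with $\lceil L\rceil$ copies of $\mu^2\varpi(\mu^2\cdot)$. Then $0\le\chi\le1$, $\chi=1$ for $|t|\le\vartheta/4$, and $\chi=0$ for $|t|\ge\vartheta$. Distributing the derivatives evenly among the copies, we get
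\[
|\chi^{(j)}|\le\big(C\mu^2(1+j/L)^{6/5}\big)^j.
\]
Let $\gamma$ be a fixed smooth probability density, rescaled to be supported in $B(\bar\xi,\mu^{-2})$. The pulse of the test is $g=\phi\gamma$, where
\begin{equation}\label{e3.20}
\phi(\bar t+t)=\chi(t)\Theta(t),\qquad\Theta(t)=\frac{k(t)\,e^{\mu_0^2t}}{G(h-t,\xi_1-\bar\xi)}.
\end{equation}

In the rest of this step the constants depend only on $n$, provided $\mu_0$ is large. In particular, they do not depend on $K$. The function $\Theta$ is holomorphic and bounded by $e^{CL}$ in the disc $|t|\le2\vartheta$. Cauchy's estimates and Leibniz's rule give
\[
|\phi^{(j)}|\le e^{CL}\big(C\mu^2(1+j/L)^{6/5}\big)^j.
\]
Integrating by parts $j=\lfloor cL|s|^{5/6}\rfloor$ times when $|s|$ is large, we find $|\widehat\phi(\mu^2s)|\le\exp(CL-cL|s|^{5/6})$ for all $s$. On the other hand, $w(\mu^2|s|)\le L\max(1,|s|^{3/4})$. Any fixed power of $\mu$ is at most $e^L$. Therefore
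\begin{equation}\label{e3.21}
\|g\|_w+\sup|g|\le e^{C_1L},\qquad C_1=C_1(n).
\end{equation}
We now fix $K=\max\{2000n,\,3(C_1+6)\}$.

\medskip\noindent
\emph{Step 3. The exceptional event.} Fix a test, and let $Z$ be given by (H). Its standard deviation is at least $\delta=e^{-(C_1+3)L}$. For $z\in\R$, let $Y^z$ solve on $[t_-,t_1]\times\R^n$ the uncontrolled equation of Step 1, with the additional potential $(z-Z)g$ and with
\[
Y^z(t_-)=\one_{B(\bar\xi,D)}X(t_-).
\]
Put $F(z)=Y^z(t_1,\xi_1)$. This is a smooth function of $z$, determined by $X(t_-)$ and $W-Z\int_0^\cdot g\,dt$. Either $t_-\le\bar t-4\vartheta$, or $X(t_-)=x$. So $F$ is independent of $Z$. This is the only place where we use the restriction on the controller's information.

Consider the set of those $z$ for which
\begin{equation}\label{e3.22}
|F(z)|<e^{-L}\delta\min_{|z'-z|\le\delta}|F'(z')|.
\end{equation}
By the mean value theorem, two of its points at distance at most $\delta$ are at distance at most $2e^{-L}\delta$. So it has measure at most $2e^{-L}\delta$ in each interval of length $\delta$. By independence, $z=Z$ satisfies \eqref{e3.22} with probability at most $Ce^{-L}$.

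For each $\mu$ there are at most $C\mu^{2n+3}$ tests. Hence, outside an event of probability $o(1)$, inequality \eqref{e3.22} fails at $z=Z$ for every test. We fix a sample point for which this is so and $W\in\mathcal K$.

\medskip\noindent
\emph{Step 4. The weighted maximum.} Let $\nu(r)$ increase from $\nu(0)=\mu_0$ according to
\[
r=K^4\int_{\mu_0}^{\nu(r)}w(\sigma^2)\sigma^{-2}\,d\sigma
\]
until it reaches $\mu_1$, and let it equal $\mu_1$ afterwards. Put $\Phi(\xi)=\int_0^{|\xi|}\nu(r)\,dr$. Let $(t_0,\xi_0)$ be a maximum point on $Q$ of
\[
\Psi(t,\xi)=e^{\mu_0^2t-\Phi(\xi)}|X(t,\xi)|.
\]
Then $\Psi(t_0,\xi_0)\ge|x(0)|$.

If $t_0>T+\frac12$, then $|X(t_0,\xi_0)|\le C_{\mathcal K}|X(T)|_2$ by the $L^2$--$L^\infty$ estimate for \eqref{e3.2}. If $|\xi_0|>R$, then $\Phi(\xi_0)\ge\mu_1R/2$ by \eqref{e3.15}. In both cases \eqref{e3.16} holds. We assume therefore that $t_0\le T+\frac12$ and $|\xi_0|\le R$, and derive a contradiction.

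By symmetry we may suppose that $M=X(t_0,\xi_0)>0$. Choose a test with
\[
\mu\le\nu(|\xi_0|)<2\mu,\qquad0\le\bar t-t_0\le\mu^{-3},\qquad|\bar\xi-\xi_0|\le\sqrt n\,\mu^{-2}.
\]
By \eqref{e3.19}, $\mu/2\le\nu(r)\le4\mu$ whenever $|r-|\xi_0||\le2D$. The maximality of $\Psi(t_0,\xi_0)$ then gives
\begin{equation}\label{e3.23}
|X(t,\xi)|\le M\exp\big(\mu_0^2(t_0-t)+4\mu|\xi-\xi_0|\big)\le Me^{9K^3L}\quad\mbox{on }[t_-,t_1]\times B(\bar\xi,D).
\end{equation}

We first show that the exterior of this cylinder has negligible influence. For $s\in[t_-,t_1)$, let
\[
Y_s(t,\xi)=\int_{B(\bar\xi,D)}p(t,\xi;s,\xi')X(s,\xi')\,d\xi'.
\]
In particular $Y_{t_-}=Y^Z$. In $[s,t_1]\times B(\bar\xi,D)$, the difference $X-Y_s$ solves the uncontrolled equation, vanishes at time $s$, and is bounded by $3Me^{9K^3L}$. A diffusion with generator $\Delta+b\cdot\nabla$, $|b|\le1$, travels a distance $D/2$ within time $2h\le D/4$ with probability at most $2n\exp(-D^2/(128nh))$. Since $D^2/h=K^4L$, the Feynman--Kac formula gives
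\begin{equation}\label{e3.24}
|X-Y_s|\le Me^{-KL}\qquad\mbox{on }[s,t_1]\times B(\bar\xi,D/2).
\end{equation}

Next we show that
\begin{equation}\label{e3.25}
X(t,\xi)\ge3M/4\qquad\mbox{for }t\ge0,\ |t-t_0|\le2c_0\mu^{-2},\ |\xi-\xi_0|\le c_0/\mu.
\end{equation}
Take $s=(t_0-\mu^{-2})_+$. By \eqref{e3.17}, \eqref{e3.23} and \eqref{e3.24}, on this set we have
\[
X(t,\cdot)=G(t-s)*\big(\one_{B(\bar\xi,D)}X(s)\big)+o(1)M.
\]
If $t_0\ge\mu^{-2}$, then \eqref{e3.25} follows from \eqref{e3.18} by scaling. If $t_0<\mu^{-2}$, then $s=0$. The convolution then equals $x(\xi_0)+o(1)$, because $x$ is uniformly continuous on $B_{2R}$ and $\mu D\to\infty$. In this case $M\ge|x(0)|/e$, so \eqref{e3.25} holds again.

Now let $|z-Z|\le\delta$, so that $|(z-Z)g|\le e^{-3L}$. On the support of $g$ we have $\mu_0^2|t-\bar t|\le L$. On the part of this support where $t\ge0$, \eqref{e3.23} gives
\begin{equation}\label{e3.26}
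e^{\mu_0^2(t-\bar t)}|X|\le(1+o(1))M.
\end{equation}
By \eqref{e3.24}, $|Y^Z|\le2Me^L$ there. Duhamel's formula then gives $|Y^z-Y^Z|\le Me^{-2L}$. Hence $e^{\mu_0^2(t-\bar t)}(Y^z-X)=o(1)M$ on the same set.

Let $p^z$ be the fundamental solution of the equation for $Y^z$. By \eqref{e3.17}, and since $\ell\mu^{-2}/h=o(1)$, on the support of $g$ we have
\[
p^z(t_1,\xi_1;t,\xi)=(1+o(1))\,G(t_1-t,\xi_1-\bar\xi).
\]
Differentiating with respect to $z$ and using \eqref{e3.20}, we obtain
\begin{align*}
F'(z)&=\int_{t_-}^{t_1}\!\!\int p^z(t_1,\xi_1;t,\xi)\,g(t,\xi)\,Y^z(t,\xi)\,d\xi\,dt\\
&=\int_0^{t_1}\!\!\int(\chi k)(t-\bar t)\,\gamma(\xi)\,e^{\mu_0^2(t-\bar t)}X(t,\xi)\,d\xi\,dt+o(1)M.
\end{align*}
By \eqref{e3.25}, the times with $0\le t-\bar t\le c_0\mu^{-2}$ contribute at least $0.49\cdot\frac34M$. Those with $-c_0\mu^{-2}\le t-\bar t\le0$ contribute a nonnegative amount. By \eqref{e3.26}, the remaining times contribute at least $-(0.01+o(1))M$. Thus $F'(z)\ge M/4$.

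Since \eqref{e3.22} fails at $Z$, we get $|Y^Z(t_1,\xi_1)|\ge e^{-L}\delta M/4$. By \eqref{e3.24},
\begin{equation}\label{e3.27}
|X(t_1,\xi_1)|\ge Me^{-(C_1+5)L}.
\end{equation}

It remains to compare the weights at the two points. If $|\bar\xi|\ge\ell$, then $t_1\ge t_0$ and
\[
\Phi(\xi_0)-\Phi(\xi_1)\ge\frac\mu2\,(\ell-\sqrt n\,\mu^{-2})\ge KL/3.
\]
If $|\bar\xi|<\ell$, then $\Phi(\xi_1)=0$ and $|\xi_0|<2D$. In this case \eqref{e3.19} forces $\mu=\mu_0$, so $\mu_0^2(t_1-t_0)\ge K^2L$. In both cases, \eqref{e3.27} and the choice of $K$ give $\Psi(t_1,\xi_1)\ge e^L\Psi(t_0,\xi_0)$. Since $(t_1,\xi_1)\in Q$, this is a contradiction. Hence \eqref{e3.16} holds. \qed

\section{The case of coloured noise}
We now give the controller no information about the future. Consider
\begin{equation}\label{e4.1}
\partial_tX-\Delta X=VX+\one_{\O_0}u,\qquad X|_{\partial\O}=0,\qquad X(0)=x,
\end{equation}
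with $V(t,\xi)=\sum_ja_j(\xi)\eta_j(t)$ and $\sum_j\|a_j\|_{L^\infty}<\infty$. The $\eta_j$ are independent copies of a continuous centred stationary Gaussian process $\eta$ with covariance $\int e^{i\tau t}\rho(\tau)\,d\tau$. The $\sigma$-algebra $\F_t$ is generated by the $\eta_j(s)$, $s\le t$, and the null sets.

\begin{Theorem}\label{t4.1}
Assume {\rm(i)}. Let $T>0$, $x\in L^2(\O)$, and let $w$ be a gauge.
\begin{enumerate}[\rm(a)]
\item Suppose that $\rho(\tau)\le Ce^{-w(|\tau|)}$. If
\begin{equation}\label{e4.2}
\int_1^\infty\frac{w(\tau)}{\tau^{3/2}}\,d\tau=\infty,
\end{equation}
then for each $\eps>0$ some controller satisfies \eqref{e2.2}. There is $\kappa_2=\kappa_2(\O,\O_0)$ such that, if $w(\tau)\ge\kappa_2\sqrt\tau/\log\tau$ for large $\tau$, then some controller satisfies \eqref{e2.3}.
\item Suppose that {\rm(iv)} holds and $\rho(\tau)\ge ce^{-w(|\tau|)}$ with $c>0$. If the integral in \eqref{e4.2} converges, then \eqref{e2.4} holds. If $w(\tau)\le c_nd_*\sqrt\tau/\log\tau$ for large $\tau$, then \eqref{e2.5} holds.
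\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Define $\tau_N$ by $w(\tau_N)=N$. For $\tau\ge\tau_N$ we have $w(\tau)\ge N(\tau/\tau_N)^{1/4}$. Hence $\tau^{2N}e^{-w(\tau)/2}\le(C_2\tau_N)^{2N}$ for all $\tau>0$, with an absolute constant $C_2$. The Sobolev inequality in time gives
\begin{equation}\label{e4.3}
\E\sup_{[0,T]}\|\partial_t^NV\|_{L^\infty}\le C\Big(\int(1+\tau^2)\tau^{2N}\rho(\tau)\,d\tau\Big)^{1/2}\le C(C_2\tau_N)^N.
\end{equation}
As forecast $V_s^N$ we take the Taylor polynomial of $V$ at $s$ of degree $N-1$, which is $\F_s$-measurable. We put $h_N=N/(e^3C_2\tau_N)$. This sequence is nonincreasing. By Taylor's formula, (F) holds with $W=W_s^N=0$ and
\[
\zeta=1+\sup_{[0,T]}\|V\|_{L^\infty}+\sum_N\frac{(eh_N)^N}{N!}\sup_{[0,T]}\|\partial_t^NV\|_{L^\infty}.
\]
By \eqref{e4.3}, the $N$-th term has mean at most $Ce^{-N}$. So $\zeta$ is finite, and it has Gaussian tails by Fernique's theorem.

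Since $\sum\tau_N^{-1/2}=\frac12\int_0^\infty\lfloor w(\tau)\rfloor\tau^{-3/2}d\tau$, condition \eqref{e4.2} is equivalent to \eqref{e2.1}. If $w(\tau)\ge\kappa_2\sqrt\tau/\log\tau$ for large $\tau$, then $\tau_N\le9\kappa_2^{-2}N^2\log^2N$ for large $N$. Both assertions now follow from Proposition \ref{p3.1}, with $\kappa_2^2=9e^3C_2\kappa_0$.

(b) Write \eqref{e4.1} in the form \eqref{e3.1} with $W=\int_0^\cdot V\,dt$ and no potential. A pulse $g=\phi\gamma$ belongs to the Cameron--Martin space of the field $V$ on $\R\times\O$. Its norm there is
\[
\frac{|\Delta^m\gamma|_2}{2\pi}\Big(\int\frac{|\widehat\phi(\tau)|^2}{\rho(\tau)}\,d\tau\Big)^{1/2}\le C\|g\|_w.
\]
Hence $V=V^\perp+Zg$, where $Z$ is Gaussian, is independent of $V^\perp$, and has standard deviation at least $1/(C\|g\|_w)$. We have $V=V^\perp$ before time $\bar t-\vartheta$. So (H) holds, and Proposition \ref{p3.2} applies.
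\end{proof}

\begin{Remark}\rm
By Krein's theorem \cite{K}, the past of $\eta$ determines its future if and only if $\int(1+\tau^2)^{-1}\log\rho(\tau)\,d\tau=-\infty$. For $\rho\asymp e^{-w}$ and the coefficients in (iv), the criterion \eqref{e4.2} for approximate null controllability has the same form, with $\tau^{-3/2}$ in place of $\tau^{-2}$.
\end{Remark}

\section{An example}
Let $\O\setminus\overline{\O_0}\ne\emptyset$, let the $a_j$ be as in (iv), and let $\rho(\tau)=\exp(-|\tau|^\alpha)$ with $\alpha>0$. The noise is then $C^\infty$ in time, and it is perfectly predictable only for $\alpha\ge1$.

For $\alpha\ge1/2$, Theorem \ref{t4.1}(a) with $w=\sqrt\tau$ shows that \eqref{e4.1} is exactly null controllable in any time. For $\alpha<1/2$, Theorem \ref{t4.1}(b) with $w=\tau^{\max(\alpha,1/4)}$ shows that even \eqref{e2.2} fails for small $\eps$, for instance when $x\equiv1$. The same failure occurs for Ornstein--Uhlenbeck noise, $\rho(\tau)=(1+\tau^2)^{-1}$. In all these cases every single realization of \eqref{e4.1} is null controllable.

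\section{Causal controllability of the deterministic heat equation}
Consider finally \eqref{e4.1} with a deterministic potential which is revealed as time passes. For $s\ge1$, let $\mathcal V^s$ be the set of $V\in C^\infty([0,T];C(\overline\O))$ such that, for some $R$ depending on $V$,
\[
\sup|\partial_t^NV|\le R^{N+1}(N!)^s,\qquad N\ge0.
\]
A \emph{causal strategy} is a map $V\mapsto u\in L^2((0,T)\times\O_0)$ such that, for each $t>0$, the restriction $u|_{(0,t)}$ is a Borel function of $V|_{[0,t]}$.

\begin{Theorem}\label{t6.1}
Assume {\rm(i)} and $\O\setminus\overline{\O_0}\ne\emptyset$, and let $T>0$. The following property holds if and only if $s\le2$: for each $x\in L^2(\O)$ there is a causal strategy which gives $X^u(T)=0$ for all $V\in\mathcal V^s$.
\end{Theorem}

\begin{proof}
Let $s\le2$ and $h_N=2\kappa_0/(N\log^2(N+1))$. Over a time $h_N$, the Taylor forecast of degree $N-1$ has error at most $R(RNh_N)^N$. Since $Nh_N\to0$, the bounds in (F) hold with a finite $\zeta$ for every $V\in\mathcal V^s$. The construction in Proposition \ref{p3.1} is pathwise and does not use the value of $\zeta$. It therefore gives a causal strategy.

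Let $s>2$, and put $s'=\min(s,4)$. Take the random potential of Section 5 with $\alpha=1/s'$. In \eqref{e4.3} we have $\tau_N=N^{s'}$, so $V\in\mathcal V^s$ a.s.\ by the Borel--Cantelli lemma. A causal strategy for $x\equiv1$ would define a controller with $X^u(T)=0$ a.s. This contradicts Theorem \ref{t4.1}(b).
\end{proof}

\begin{Remark}\rm
Gevrey regularity in time is also assumed in backstepping designs for one-dimensional parabolic equations with time-varying coefficients (see \cite{MK}). Theorem \ref{t6.1} shows that, for causal interior null control, no method can go beyond order two.
\end{Remark}

\section{Conclusion}
One interior control suffices for the heat equation with multiplicative noise when the noise can be forecast well enough. Under (i)--(iii), the divergence of $\sum\sqrt{h_N/N}$ gives approximate null controllability with high probability, and $h_N\ge\kappa_0/(N\log^2N)$ gives exact null controllability. Under (iv), the first condition is necessary and the second is sharp up to the constant. The same thresholds lead to the exponent $1/2$ for the spectrum of a coloured noise, and to the Gevrey order two for a deterministic potential. We have not determined the best constant $\kappa_0$, nor the threshold for a noise with finitely many modes.

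\begin{thebibliography}{99}
\bibitem{BRT} V. Barbu, A. R\u a\c scanu, G. Tessitore, Carleman estimates and controllability of linear stochastic heat equations, Appl. Math. Optim. 47 (2003) 97--120.
\bibitem{BR} V. Barbu, M. R\"ockner, An operatorial approach to stochastic partial differential equations driven by linear multiplicative noise, J. Eur. Math. Soc. 17 (2015) 1789--1815.
\bibitem{BT} V. Barbu, L. Tubaro, Exact controllability of stochastic differential equations with multiplicative noise, arXiv:1711.01139.
\bibitem{Bo} V.I. Bogachev, Gaussian Measures, Amer. Math. Soc., Providence, 1998.
\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{HP} V. Hern\'andez-Santamar\'ia, L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.
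\bibitem{H} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.
\bibitem{HL} F. Huang, Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.
\bibitem{K} M.G. Krein, On a problem of extrapolation of A.N. Kolmogoroff, Dokl. Akad. Nauk SSSR 46 (1945) 306--309.
\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995) 335--356.
\bibitem{L} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, J. Funct. Anal. 260 (2011) 832--851.
\bibitem{LW} Q. L\"u, Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.
\bibitem{LW2} Q. L\"u, Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.
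\bibitem{MK} T. Meurer, A. Kugi, Tracking control for boundary controlled parabolic PDEs with varying parameters: combining backstepping and differential flatness, Automatica 45 (2009) 1182--1194.
\bibitem{ST} M. S\^irbu, G. Tessitore, Null controllability of an infinite dimensional SDE with state- and control-dependent noise, Systems Control Lett. 44 (2001) 385--394.
\bibitem{TZ} S. Tang, X. Zhang, Null controllability for forward and backward stochastic parabolic equations, SIAM J. Control Optim. 48 (2009) 2191--2216.
\end{thebibliography}
\end{document}
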